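# Lower Bounds from Optimized Outcomes for Two-Stage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimized outcomes method of Gose and Denton gives an upper bound for a two-stage stochastic linear program with a random right hand side. We ask when the same convex program gives a lower bound once the marginal distributions are contracted toward their means. For a recourse problem with a bounded dual feasible region, we find all contractions that are valid for every independent distribution. We also find all that are valid for every normal distribution with a given covariance matrix. In both cases, each row that keeps some randomness must have a dual variable with at most two values at the dual vertices, and each dual edge imposes one linear inequality. If all random rows are of this kind, and κ is the largest number of them that change along an edge, the best common contraction factor is 1/κ for independent random variables and 1/√κ for independent normal ones. Neither factor depends on the dimension. The proof also shows that every random vector with d standard normal marginals is dominated in convex order by √d times a standard normal vector.

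## 1 Introduction

Deterministic methods for stochastic programs usually bracket the optimal value by partitioning the support of the random variables. The standard lower bound replaces each cell by its conditional mean [1]. It ignores all variability inside a cell, so it can need exponentially many cells to become useful.

For the upper bound, Gose and Denton [2, Section 4.2] make the outcome representing each cell a decision variable. Deviations from that outcome are charged at bounds on the second stage dual variables. The resulting convex program needs one copy of the recourse problem per cell and only one-dimensional integrals. These *optimized outcomes* gave the smallest deterministic gaps in their experiments, but no guarantee on the quality of the bound was provided.

In this article, we contract each marginal distribution in that program toward its mean. No contraction gives the upper bound of [2], and full contraction gives the conditional mean lower bound. We ask how much contraction is needed before the program is certain to give a lower bound. The answer supplies a new lower bound at the cost of the existing upper bound. It also measures how far the upper bound can overstate the effect of uncertainty.

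Section 2 discusses related work. Sections 3 and 4 define the problem and the optimized outcomes bound. Section 5 contains the main results, Section 6 applies them, and Section 7 concludes. Longer proofs are in the appendices.

## 2 Literature Review

The bounds of [2] descend from the aggregation bounds of Birge [3]. For maximization over a set of 0–1 vectors, the optimized outcomes bound coincides with a bound of Meilijson and Nádas [4]. That bound equals the worst case over all joint distributions with the given marginals [4, 5, 6]. A numerical method for this worst case in more general two-stage problems appears in [7].

The closest comparisons between the worst case and the independent case concern the *correlation gap*. Agrawal et al. [8] bound the ratio of the two expectations by $e/(e-1)$ for nonnegative monotone submodular functions. Yan [9] treats independence systems with nonnegative weights, and [10] studies restricted forms of independence. These results compare total expectations. Sequential bounding needs the excess over Jensen's bound, which can be an arbitrarily small part of the total. For that excess, convexity alone gives the contraction factor $1/d$, where $d$ is the number of random variables. Other improvements of Jensen's bound use second moments [11].

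The Sudakov–Fernique inequality [12] compares two jointly normal vectors, so it does not cover arbitrary dependence between normal marginals. Van Handel's form [13] of Talagrand's subgaussian comparison theorem does cover it, with a factor $1/(C\sqrt d)$ for a universal constant $C$.

Our proofs borrow several ideas. Dyer, Frieze and McDiarmid [14] bound an expected optimal value by testing optimality conditions against a fixed feasible point. The thresholds in Appendix B are those of the isolation lemma [15]. Appendix C uses the classical edge formula for the mean width of a polytope, in a translated form. It also translates a polyhedral partition to obtain prescribed probabilities, as is done for simplices in [16].

To our knowledge, the following contributions are new. First, we give necessary and sufficient conditions for a contraction to yield a lower bound, in the independent case and in the normal case. Second, for rows with two dual values, we replace the dimension $d$ by the number of random rows changed along one dual edge, with sharp constants. Third, for normal marginals and arbitrary convex functions, we remove the constant $C$ and identify every dominating normal distribution.

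## 3 Two-stage Stochastic Linear Program

We consider

$$z^*=\inf_{x\in X} z(x),\qquad z(x)=cx+E\,Q(h-Tx),$$

where $X$ is the first stage feasible set and

$$Q(r)=\min\{qy: Wy=r,\ y\ge0\}=\max_{\pi\in D}\pi r,\qquad D=\{\pi:\pi W\le q\}.$$

Only $h\in\mathbb R^m$ is random. It is integrable with mean $\bar h$, and some of its components may be constant. As in [2, Section 5.1], we assume throughout that $D$ is nonempty and bounded. The global dual bounds are

$$l_i=\min_{\pi\in D}\pi_i,\qquad u_i=\max_{\pi\in D}\pi_i,\qquad \Delta_i=u_i-l_i.$$

We write $t_i(\pi)=(\pi_i-l_i)/\Delta_i$, with $t_i=0$ when $\Delta_i=0$.

Row $i$ is *two-valued* if $v_i\in\{l_i,u_i\}$ for every vertex $v$ of $D$. An *edge vector* is a difference $e=w-v$ of adjacent vertices. We let $\kappa$ be the largest number of random rows on which an edge vector is nonzero, and exclude the trivial case $\kappa=0$. Edge vectors are normal to the kinks of $Q$, so $\kappa$ is the largest number of random variables involved in a single kink.

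The random rows are two-valued in each of the following examples.

- For simple recourse, $D$ is a box and $\kappa=1$.
- If $Q(r)$ is the maximum weight of a matroid basis, such as a spanning tree, then $\kappa\le2$ [17].
- If $Q(r)$ is the duration of a project with at most $n$ random activities on each path, then $\kappa\le2n$.

## 4 Optimized Outcomes

With $[\cdot]^+=\max\{\cdot,0\}$, the optimized outcomes bound for a random right hand side $h$ is

$$U(h)=\inf_{r\in\mathbb R^m}\Big\{Q(r)+\sum_i\big(u_iE[h_i-r_i]^+-l_iE[r_i-h_i]^+\big)\Big\}.\tag{1}$$

It depends only on the marginal distributions. Since the slopes of $Q$ in coordinate $i$ lie in $[l_i,u_i]$, we have $EQ(h)\le U(h)$ under any dependence. For the same reason, restricting $r$ to a box containing the support, as in [2], does not change the value.

Define the newsvendor cost

$$\psi_i(t)=\inf_{\tau\in\mathbb R}E\big[(1-t)[h_i-\tau]^++t[\tau-h_i]^+\big],\qquad 0\le t\le1.\tag{2}$$

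It is positive on $(0,1)$ unless $h_i$ is constant. For a uniform distribution on an interval of length $\ell_i$, it equals $\ell_it(1-t)/2$. For a normal distribution with standard deviation $\sigma_i$, it equals $\sigma_iI(t)$. Here $I(t)$ is the standard normal density at the $t$-quantile, and $I(0)=I(1)=0$.

The following proposition restates the duality of [4, 5, 6] in our notation.

**Proposition 1.** *The bound satisfies*

$$U(h)=\max_{\pi\in D}\Big\{\pi\bar h+\sum_i\Delta_i\psi_i(t_i(\pi))\Big\}.\tag{3}$$

*If all random rows are two-valued, then $U(h)$ is the largest expected recourse cost over all joint distributions with the marginals of $h$.*

*Proof.* See Appendix A. □

For $\alpha\in\mathbb R^m_+$, define the *contraction* $h^\alpha$ by

$$h_i^\alpha=\bar h_i+\alpha_i(h_i-\bar h_i).$$

A scalar $\alpha$ denotes that factor on the random rows and zero on the others. Contraction multiplies $\psi_i$ by $\alpha_i$. Hence $U(h^\alpha)$ is nondecreasing in $\alpha$, and $U(h^0)=Q(\bar h)$ is Jensen's bound.

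## 5 Lower Bounds from Contracted Distributions

### 5.1 Independent Random Variables

Our first main result describes every contraction that is valid regardless of the marginals.

**Proposition 2.** *Let $\alpha\in\mathbb R^m_+$. The inequality $U(h^\alpha)\le EQ(h)$ holds for every integrable $h$ with independent components if and only if every row with $\alpha_i>0$ is two-valued and*

$$\sum_{i:\,e_i\ne0}\alpha_i\le1\quad\text{for every edge vector }e.\tag{4}$$

*Proof.* See Appendix B. □

When the random rows are independent and two-valued, it follows that

$$Q(\bar h)\le U(h^{1/\kappa})\le EQ(h)\le U(h).\tag{5}$$

For every such recourse problem, $1/\kappa$ is the largest common factor valid for all marginals. The proof shows that shifted and scaled exponential variables already rule out a larger one.

### 5.2 Normal Random Variables

Normal distributions need less contraction, and they may be correlated. Let $U_\beta(\mu)$ denote the bound (1) computed from normal marginals with means $\mu_i$ and standard deviations $\beta_i$.

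**Proposition 3.** *Let $\Sigma$ be positive semidefinite and let $\beta\in\mathbb R^m_+$. The inequality*

$$U_\beta(\mu)\le EQ(h),\qquad h\sim N(\mu,\Sigma),$$

*holds for every $\mu\in\mathbb R^m$ if and only if every row with $\beta_i>0$ is two-valued and*

$$\sum_i\beta_i|e_i|\le\sqrt{e\Sigma e^\top}\quad\text{for every edge vector }e.\tag{6}$$

*Proof.* See Appendix C. □

For independent components, put $\beta_i=\alpha_i\sigma_i$. By the Cauchy–Schwarz inequality, (6) holds whenever $\sum_{i:e_i\ne0}\alpha_i^2\le1$ on each edge. Thus $1/\kappa$ can be replaced by $1/\sqrt\kappa$ in (5). No larger common factor is valid for all means when the products $\sigma_i\Delta_i$ are equal on the random rows.

### 5.3 Uniform Random Variables

The uniform distribution is preserved by conditioning on a rectangular cell, which makes it a useful case for sequential bounding.

**Proposition 4.** *Let the $h_i$ be independent and uniform on intervals of lengths $\ell_i\ge0$, and let all random rows be two-valued. Put $a_i=\ell_i\Delta_i$. For $a_i>0$ define*

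$$s_i=\max_{e:\,e_i\ne0}\Big(\sum_{j\ne i}\ell_j^2e_j^2\Big)^{1/2},\qquad \alpha_i=\frac{a_i}{a_i+\frac32s_i},$$

*where the maximum is over edge vectors, and put $\alpha_i=0$ otherwise. Then $U(h^\alpha)\le EQ(h)$.*

*If the $a_i$ are equal on the random rows, the common factor $1/(1+\frac32\sqrt{\kappa-1})$ is valid, and no common factor above $2/\sqrt{3\kappa}$ is valid for all means.*

*Proof.* See Appendix D. □

### 5.4 General Recourse

Proposition 2 shows that no positive factor is always valid for a row with three or more dual values. The obstruction comes from the bound (1). If it is replaced by the worst case over dependence, the normal comparison extends to every convex function, at the price of checking all directions.

**Proposition 5.** *Let $h\sim N(\mu,\Sigma)$ in $\mathbb R^d$ and let $\beta\in\mathbb R^d_+$. The following are equivalent.*

1. *$Ef(g)\le Ef(h)$ for every convex $f:\mathbb R^d\to\mathbb R$ and every random vector $g$ with marginals $N(\mu_i,\beta_i^2)$.*
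2. *$\sum_i\beta_i|e_i|\le\sqrt{e\Sigma e^\top}$ for every $e\in\mathbb R^d$.*

*In particular, every vector with standard normal marginals is dominated in convex order by $\sqrt d$ times a standard normal vector, and $\sqrt d$ is the smallest such constant.*

*Proof.* See Appendix E. □

## 6 Applications

### 6.1 Bounds for the Two-stage Problem

Partition the support into rectangular cells $S^1,\dots,S^\nu$ with probabilities $p^k>0$. Let $h^{k,\alpha}$ have the conditional distribution of $h$ on $S^k$, contracted toward the conditional mean. Define

$$\hat z(\alpha)=\inf_{x\in X}\Big\{cx+\sum_{k=1}^\nu p^k\,U(h^{k,\alpha}-Tx)\Big\}.$$

Then $\hat z(0)$ is the value of the partitioned mean value problem, and $\hat z(1)$ is the optimized outcomes bound of [2]. Changing $\alpha$ changes only the one-dimensional convex terms in the objective of their program.

**Corollary 1.** *Suppose the components of $h$ are independent and all random rows are two-valued. Then*

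$$\hat z(0)\le\hat z(1/\kappa)\le z^*\le\hat z(1).$$

*Suppose also that $\nu=1$, that $Tx^0=\bar h$ for some $x^0$ such that $X-x^0$ is a cone, and that $\hat x$ attains $\hat z(1)$. Then*

$$z(\hat x)-cx^0\le\kappa\,(z^*-cx^0).$$

*If $\nu=1$ and $h$ is normal, $\kappa$ can be replaced by $\sqrt\kappa$ in both statements.*

*Proof.* Conditioning on a rectangle preserves independence, so (5) applies to each cell and each $x$. Under the additional hypotheses, substitute $x=x^0+\alpha x'$. Positive homogeneity of $U$ gives $\hat z(\alpha)-cx^0=\alpha(\hat z(1)-cx^0)$ for $\alpha>0$. Combine this with $z(\hat x)\le\hat z(1)$ and $\hat z(1/\kappa)\le z^*$. For normal $h$, use Proposition 3 in place of (5). □

In the second statement, a single cell approximates the cost of uncertainty within a factor independent of the dimension.

### 6.2 An Example

Suppose $d$ requirements can be covered by a common adjustment at unit cost $s$, or by individual adjustments at unit cost 1:

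$$Q(r)=\min\Big\{sy_0+\sum_{i=1}^dy_i:\ y_0+y_i\ge r_i,\ y_i\ge0\ (1\le i\le d),\ y_0\text{ free}\Big\}.$$

For an integer $0<s<d$, we have $D=\{\pi\in[0,1]^d:\sum_i\pi_i=s\}$. The rows are two-valued and $\kappa=2$. For independent standard normal requirements, Jensen's bound is zero. Equation (3) and Proposition 3 give

$$\frac{d\,I(s/d)}{\sqrt2}\le EQ(h)\le d\,I(s/d).$$

Table 1 shows the case $s=1$, where $Q$ is the largest component.

| $d$ | Lower bound | Exact value | Upper bound |
|---|---|---|---|
| 2 | 0.564 | 0.564 | 0.798 |
| 3 | 0.771 | 0.846 | 1.091 |
| 10 | 1.241 | 1.539 | 1.755 |
| 100 | 1.885 | 2.508 | 2.665 |

Table 1: Bounds from a single cell when $s=1$.

For $s=d/2$, the lower bound exceeds $0.28d$. Conditional means need exponentially many cells, of any shape, to reach this value. Indeed, let $v^k$ be an optimal vertex at the mean of cell $k$. Each vector $v^k-\frac12\mathbf 1$ has length $\sqrt d/2$, so the conditional mean bound is at most

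$$E\max_{k\le\nu}\,(v^k-\tfrac12\mathbf 1)h\le\tfrac12\sqrt{2d\ln\nu}.$$

Reaching $0.28d$ therefore requires $\nu\ge\exp(0.15d)$.

## 7 Conclusions

We determined when contraction turns the optimized outcomes program into a lower bound, for arbitrary independent distributions and for normal distributions. For two-valued rows, the required contraction is governed by the number of random variables in one kink of the recourse function.

The two-valued condition is necessary, and it is restrictive. In particular, the downward substitution model of [2] does not satisfy it for general costs. Proposition 5 applies to that model with normal demand, but it concerns the worst case over dependence and its factor depends on the dimension. We do not know whether, for a given recourse function with many dual values, checking edges suffices in Proposition 5. The computational value of the new bound within sequential bounding also remains to be tested.

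## A Proof of Proposition 1

Write $Q(r)=\max_{\pi\in D}\pi r$ in (1). The minimax theorem applies because $D$ is compact. Since $r_i=h_i-[h_i-r_i]^++[r_i-h_i]^+$, the terms for row $i$ equal

$$\pi_i\bar h_i+(u_i-\pi_i)E[h_i-r_i]^++(\pi_i-l_i)E[r_i-h_i]^+.$$

Minimizing over each $r_i$ gives (3).

For an event $B$ of probability $t$ and any $\tau$, we have $E[(h_i-\bar h_i)1_B]=E[(h_i-\tau)(1_B-t)]$. Comparison with (2) gives

$$E[(h_i-\bar h_i)1_B]\le\psi_i(t).\tag{7}$$

Equality holds when $B$ is the upper tail of $h_i$, with an atom split if necessary.

Now suppose the random rows are two-valued. Express a maximizer in (3) as the mean of a random vertex $\Pi$. Given $\Pi$, draw each $h_i$ from its upper tail of probability $t_i(E\Pi)$ if $t_i(\Pi)=1$, and from the complementary tail otherwise. The marginals are correct, and $EQ(h)\ge E[\Pi h]=U(h)$. □

## B Proof of Proposition 2

**Sufficiency.** Let $J=\{i:\alpha_i\Delta_i>0\}$ and fix $r\in\mathbb R^m$. For $i\in J$, let $A_i$ and $B_i$ be the maxima of $\sum_{j\ne i}w_jr_j$ over the vertices with $w_i=l_i$ and $w_i=u_i$, respectively. The threshold $\tau_i=(A_i-B_i)/\Delta_i$ does not depend on $r_i$, and

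$$Q(r)=A_i+l_ir_i+\Delta_i[r_i-\tau_i]^+=B_i+u_ir_i+\Delta_i[\tau_i-r_i]^+.\tag{8}$$

Define the affine function

$$\Lambda_i(\pi)=(u_i-\pi_i)[r_i-\tau_i]^++(\pi_i-l_i)[\tau_i-r_i]^+.$$

By (8), every vertex $w$ satisfies

$$0\le\Lambda_i(w)\le Q(r)-wr.\tag{9}$$

Let $v$ be an optimal vertex at $r$. Then $\Lambda_i(v)=0$, so $\Lambda_i(w)=0$ whenever $w_i=v_i$. If $w$ is adjacent to $v$, Equations (4) and (9) give

$$wr+\sum_{i\in J}\alpha_i\Lambda_i(w)\le Q(r),$$

and equality holds at $w=v$. An affine function that is no larger at any neighbor of $v$ than at $v$ is maximized over $D$ at $v$. Therefore

$$\pi r+\sum_{i\in J}\alpha_i\Lambda_i(\pi)\le Q(r)\quad\text{for all }\pi\in D.$$

Fix $\pi$, set $r=h$, and take expectations. The threshold $\tau_i$ is independent of $h_i$, so conditioning on it gives $E\Lambda_i(\pi)\ge\Delta_i\psi_i(t_i(\pi))$. Maximizing over $\pi$ and using (3) proves the inequality.

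**Necessity.** Let $G$ be a face of $D$, and choose $r^0$ whose optimal face is $G$. As $M\to\infty$, dominated convergence gives

$$EQ(Mr^0+h)-MQ(r^0)\to E\max_{v\in G}vh.$$

If the lower bound is valid for all translates of $h$, then (3) implies

$$\pi\bar h+\sum_i\alpha_i\Delta_i\psi_i(t_i(\pi))\le E\max_{v\in G}vh\quad\text{for all }\pi\in G.\tag{10}$$

First take $G=\{v\}$, with $h_i$ nonconstant whenever $\alpha_i>0$. Then (10) forces $t_i(v)\in\{0,1\}$ for these rows, so they are two-valued.

Next take an edge $G=[v,v+e]$. Let $K=\{i:e_i\ne0,\ \alpha_i>0\}$ and $a=\sum_{i\in K}\alpha_i$, and assume $K\ne\emptyset$. Fix $L>0$. For $i\in K$, let

$$e_ih_i=\zeta_i-1-L/|K|,$$

where the $\zeta_i$ are independent standard exponential variables. Set the other components to zero.

The function (2) for $\zeta_i$ is $t\ln(1/t)$, and negating a variable replaces $t$ by $1-t$. Also $|e_i|=\Delta_i$ on $K$. At $\pi=v+te$, Equation (10) therefore becomes

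$$-tL+at\ln(1/t)\le E\Big[\sum_{i\in K}(\zeta_i-1)-L\Big]^+.$$

For $t=\exp(-1-L/a)$, the left side is $a\exp(-1-L/a)$. As $L\to\infty$, the right side is $O(\exp(-\theta L))$ for every $\theta\in(0,1)$. Hence $a\le1$. □

## C Proof of Proposition 3

We need two lemmas. The first shifts the distribution so that the optimal dual solution has a prescribed mean.

**Lemma 1.** *Let $P$ be a polytope, let $\pi$ lie in its relative interior, and let $\eta$ be integrable with mean zero. There are a vector $\mu^*$ and a random point $\Pi$ such that $\Pi$ maximizes $v(\mu^*+\eta)$ over $v\in P$ almost surely and $E\Pi=\pi$. Consequently, for every $\mu$,*

$$E\max_{v\in P}v(\mu+\eta)\ge\pi\mu+E[\Pi\eta].\tag{11}$$

*Proof.* The convex function $F(\mu)=E\max_{v\in P}(v-\pi)(\mu+\eta)$ depends only on the projection of $\mu$ onto the span of $P-\pi$. It is coercive on that span, because $F(\mu)\ge\max_{v\in P}(v-\pi)\mu$. It therefore has a minimizer $\mu^*$.

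The subdifferential of a finite expectation of convex functions consists of the expectations of their measurable subgradient selections [18]. Applying this to $0\in\partial F(\mu^*)$ gives $\Pi$. Equation (11) follows because $\Pi\in P$. □

**Lemma 2.** *Let $P$ be a polytope, and let $t_1,\dots,t_n$ be affine functions taking only the values 0 and 1 at its vertices. Let $Z$ be a standard normal vector, $C$ a matrix, and $b_1,\dots,b_n\ge0$. Suppose all adjacent vertices $v,w$ satisfy*

$$\sum_jb_j|t_j(w)-t_j(v)|\le\|(w-v)C\|_2.$$

*Then, for every $\mu$ and every $\pi\in P$,*

$$E\max_{v\in P}v(\mu+CZ)\ge\pi\mu+\sum_jb_jI(t_j(\pi)).$$

*Proof.* Appending to $C$ the columns of $\varepsilon$ times the identity, and lengthening $Z$, preserves the hypothesis. By continuity, we may therefore assume that $C$ has full row rank and that $\pi$ is in the relative interior of $P$. Apply Lemma 1 with $\eta=CZ$.

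For each vertex $v$, let $R_v$ be the set of $z$ for which $v$ is optimal at $\mu^*+Cz$. These sets are the preimages of the normal cones under a surjective affine map. They are thus full-dimensional polyhedra with disjoint interiors, and their facets correspond to the edges of $P$. Almost surely, $\Pi=v$ when $Z\in R_v$.

The outer unit normal of $R_v$ on the facet shared with $R_w$ is

$$n_{vw}=\frac{((w-v)C)^\top}{\|(w-v)C\|_2}.$$

Let $\gamma$ be the density of $Z$, and let $\gamma_{vw}$ be its surface integral over that facet. Since $\nabla\gamma(z)=-z\gamma(z)$, the divergence theorem gives

$$\int_{R_v}z\gamma(z)\,dz=-\sum_{w\text{ adjacent to }v}n_{vw}\gamma_{vw}.$$

Multiply by $vC$, sum over $v$, and combine the two terms belonging to each edge:

$$E[\Pi CZ]=\sum_{\text{edges }vw}\|(w-v)C\|_2\,\gamma_{vw}\ \ge\ \sum_jb_j\sum_{\substack{\text{edges }vw\\ t_j(v)\ne t_j(w)}}\gamma_{vw}.$$

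The last inner sum is the Gaussian surface area of the union of the $R_v$ with $t_j(v)=1$. This union has probability $Et_j(\Pi)=t_j(\pi)$. The Gaussian isoperimetric inequality [19, 20] states that a set of Gaussian measure $t$ has Gaussian surface area at least $I(t)$. The lemma now follows from (11). □

For sufficiency in Proposition 3, apply Lemma 2 with $P=D$, $C=\Sigma^{1/2}$, and $b_i=\beta_i\Delta_i$ for the rows with $\beta_i>0$. Maximizing over $\pi$ gives $U_\beta(\mu)$ by (3).

For necessity, the derivation of (10) applies with $\beta_iI$ in place of $\alpha_i\psi_i$. Take $\bar h=0$. Choosing $G$ to be a vertex shows that rows with $\beta_i>0$ are two-valued. Choosing $G$ to be an edge and $\pi$ its midpoint gives

$$I(\tfrac12)\sum_i\beta_i|e_i|\le E[eh]^+=I(\tfrac12)\sqrt{e\Sigma e^\top},$$

which is (6). □

## D Proof of Proposition 4

Fix $\pi$ in the relative interior of $D$, and apply Lemma 1 with $\eta=h-\bar h$. By (3), (11) and continuity in $\pi$, it suffices to show that

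$$E[\Pi_i\eta_i]\ge\tfrac12\alpha_ia_i\,t(1-t),\qquad t=t_i(\pi),\tag{12}$$

for each $i$. Both sides vanish if $a_i=0$, so assume $a_i>0$.

Write $\eta_j=\ell_j(\omega_j-\frac12)$, where $\omega$ is uniform on the unit cube. Let $\tau_i$ be the threshold of Appendix B at $r=\mu^*+\eta$, and set

$$Y=\frac{\tau_i-\mu_i^*}{\ell_i}+\frac12.$$

Then $Y$ does not depend on $\omega_i$, and almost surely $\Pi_i=l_i+\Delta_i1\{\omega_i>Y\}$.

When $r_i=\tau_i$, the optimal face contains vertices with both values in row $i$. It therefore has an edge vector $e$ with $|e_i|=\Delta_i$ and $er=0$. Thus $\tau_i$ is a continuous selection from the linear functions $-\sum_{j\ne i}e_jr_j/e_i$. It follows that $Y$ is piecewise affine in $\omega$, with $\|\nabla Y\|_2\le s_i/a_i$ almost everywhere.

Let $V=\min\{1,[Y]^+\}$. Integrating over $\omega_i$ gives $t=1-EV$ and

$$E[\Pi_i\eta_i]=\tfrac12a_iE[V(1-V)],\qquad t(1-t)=E[V(1-V)]+\operatorname{Var}V.\tag{13}$$

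If $H$ is the distribution function of $Y$, then

$$\operatorname{Var}V=2\iint_{0<a<b<1}H(a)(1-H(b))\,da\,db.$$

For $a<y<b$, the integrand is at most $H(y)(1-H(y))$. Average this bound over $y\in(a,b)$ with the probability density $6(y-a)(b-y)/(b-a)^3$. For fixed $y$, that density integrates to $3y(1-y)$ over $0<a<y<b<1$. Therefore

$$\operatorname{Var}V\le6\int_0^1y(1-y)H(y)(1-H(y))\,dy.$$

Hadwiger's inequality [21] states that a polyhedral subset of the unit cube with volume $p$ has surface area at least $4p(1-p)$ in the interior of the cube. Apply it to $\{Y\le y\}$ and use the coarea formula:

$$\operatorname{Var}V\le\tfrac32E\big[V(1-V)\|\nabla Y\|_2\big]\le\frac{3s_i}{2a_i}E[V(1-V)].$$

Together with (13), this proves (12).

If the $a_i$ have a common value $a$ on the random rows, then $s_i\le a\sqrt{\kappa-1}$, which gives the stated factor. Conversely, apply (10) with $\bar h=0$ at the midpoint of an edge that changes $\kappa$ random rows. A valid common factor $\alpha$ must satisfy

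$$\frac{\alpha\kappa a}{8}\le\tfrac12E|eh|\le\frac a2\sqrt{\kappa/12},$$

so $\alpha\le2/\sqrt{3\kappa}$. □

## E Proof of Proposition 5

Assume the first statement. Take $f(r)=|e(r-\mu)|$ and $g_i=\mu_i+\varepsilon_i\beta_i\zeta$, where $\zeta$ is a single standard normal variable and the signs $\varepsilon_i\in\{-1,1\}$ satisfy $\varepsilon_ie_i=|e_i|$. This gives the second statement.

For the converse, monotone convergence reduces the claim to maxima of finitely many affine functions. Append a constant coordinate to $g$ and $h$, which preserves the second statement. We may then assume that $f(r)=\max_{v\in\mathcal V}vr$ for a finite set $\mathcal V$.

Let $c_{i0}<c_{i1}<\cdots$ be the values of $v_i$ on $\mathcal V$. For $j\ge1$, put

$$t_{ij}(v)=1\{v_i\ge c_{ij}\},\qquad b_{ij}=\beta_i(c_{ij}-c_{i,j-1}).$$

Append the numbers $t_{ij}(v)$ to each $v$ as new coordinates, and let $P$ be the convex hull of the extended vectors. Pad $\mu$ and $C=\Sigma^{1/2}$ with zero rows. Every pair $v,w\in\mathcal V$ satisfies

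$$\sum_{i,j}b_{ij}|t_{ij}(w)-t_{ij}(v)|=\sum_i\beta_i|w_i-v_i|\le\|(w-v)\Sigma^{1/2}\|_2,$$

so Lemma 2 applies to $P$.

Let $\Pi\in\mathcal V$ be a measurable maximizer at $g$. Since $\Pi_i=c_{i0}+\sum_j(c_{ij}-c_{i,j-1})t_{ij}(\Pi)$, Equation (7) gives

$$Ef(g)=(E\Pi)\mu+\sum_iE[\Pi_i(g_i-\mu_i)]\le(E\Pi)\mu+\sum_{i,j}b_{ij}I\big(Et_{ij}(\Pi)\big).$$

By Lemma 2, applied at the mean of the extended vector $\Pi$, the right side is at most $Ef(h)$.

The final assertion follows because $\sqrt d$ is the smallest constant $\lambda$ with $\|e\|_1\le\lambda\|e\|_2$ on $\mathbb R^d$. □
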